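# A short proof of the minimax rates for the inverse diffusion metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr determined the minimax risk for a diagonal entry of the inverse diffusion metric, for a fixed smooth nonconstant score and a density that ranges over a Hölder ball and is bounded away from zero. The rate is $n^{-1/2}+n^{-4s/(4s+d)}$, and efficient estimation is possible when $s>d/4$. We give a simpler proof, on the torus and on compact connected manifolds with smooth reflecting boundary. One kernel estimator serves for every $s>0$. Its expansion comes from iterating one identity, and its variance bound comes from the parallelogram law. No $L^q$ elliptic theory or finite-rank kernels are needed. The lower bound uses one test function in Dirichlet's principle. It also recovers the failure of uniform Gaussian calibration with bounded scale at $s=d/4$.

## 1 Model and results

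The inverse diffusion metric assigns to a score the energy of an elliptic problem whose coefficient is the sampling density. Schubr [10] showed that this energy can be estimated at the root-sample rate exactly when the Hölder exponent of the density is at least $d/4$. We reprove the three theorems of that paper under the same hypotheses.

The main obstacle is the variance of a nonlocal cubic correction, whose arguments may be density estimates too noisy to be bounded in supremum norm. We use the fact that a Hilbert-valued linear map cannot distinguish, in mean square, a collection of bumps from their sum with random signs. The signed sum has a controlled Hölder norm, so Schauder's estimate applies to it.

We work on the unit-volume torus $\mathbb T^d$ until Section 6. Fix a smooth nonconstant real function $u$ and constants $s>0$, $0<m<1<M$ and $B>\|1\|_{C^s}$. The class $\mathcal F_s$ consists of the densities with $m\le f\le M$ and $\|f\|_{C^s}\le B$. For integer $s$, the norm controls the suprema of the derivatives up to order $s$. A density is *interior* if all three inequalities are strict. We observe independent $X_1,\dots,X_n$ with density $f\in\mathcal F_s$.

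Put $P_fv=\int fv$ and $u_f=u-P_fu$. Let $\phi_f\in H^1$ be the solution of
$$P_f(\nabla\phi_f\cdot\nabla\chi)=P_f(u_f\chi)\quad(\chi\in H^1),\qquad P_f\phi_f=0 .$$
This is the centered potential $\phi_f^\circ$ of [10]. The target, its influence function and the minimax risk are
$$F(f)=P_f|\nabla\phi_f|^2,\qquad \psi_f=2u_f\phi_f-|\nabla\phi_f|^2-F(f),\qquad \mathcal R_n(s)=\inf_{\widehat F}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat F-F(f)|^2\big)^{1/2}.$$
Constants implied by $\lesssim$ and $\asymp$ depend only on the space, $u$, $s$, $m$, $M$ and $B$. Throughout, $n$ is large.

**Theorem 1.** *The risk $\mathcal R_n(s)$ has order $n^{-1/2}$ if $s\ge d/4$ and order $n^{-4s/(4s+d)}$ if $0<s<d/4$. For each $s>0$, some estimator satisfies*
$$\sup_{f\in\mathcal F_s}\Big(\mathbb E_f\Big|\widehat F-F(f)-\frac1n\sum_{i=1}^n\psi_f(X_i)\Big|^2\Big)^{1/2}\lesssim n^{-4s/(4s+d)}+n^{-1/2-s/(4s+d)}. \tag{1}$$
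*The right side is $o(n^{-1/2})$ when $s>d/4$. The variance $P_f\psi_f^2$ is positive and has a uniformly consistent estimator. At interior densities, $\psi_f$ is the canonical gradient.*

**Theorem 2.** *Let $s=d/4$, and let $\mathcal U$ be the intersection of $\mathcal F_s$ with an $L^\infty$ neighborhood of the uniform density. Let $\sigma_n>0$ be scales, possibly random or dependent on $f$, with a common deterministic upper bound. For no estimator does the law of $\sqrt n(\widehat F-F(f))/\sigma_n$ approach the standard Gaussian in Kolmogorov distance uniformly over $\mathcal U$.*

For integral functionals of a density, the threshold and the rates go back to Bickel and Ritov [1] and Birgé and Massart [2]. Kerkyacharian and Picard [5] supplied the cubic correction, and Robins et al. [9] developed higher-order corrections in general. Evaluating Taylor terms at independent estimates is also the method of Koltchinskii and Li [6]; see Chang and Kuchibhotla [3] for a recent variant. Our recursion is the Born iteration familiar from composites [7]. Our variance inequality is an elementary relative of the little Grothendieck theorem [8], which we do not use.

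From [10] we keep the third-order expansion around a pilot in the class and the device of leaving one argument unsmoothed. We also keep the testing arguments and the proof that the variance is positive. That paper treats the two regimes with different pilots and estimators. It relies on $W^{1,3}$ and $W^{1,4}$ estimates, finite-rank kernels, Hoeffding projections and an $L^4$ square-function inequality, the last also proved with random signs. Here the recursion (5) and the inequality (12) replace these tools. The lower bound needs neither constrained bumps nor control of transverse gradients. As in [10], the estimator uses the parameters of the class.

## 2 Expansion of the energy

Fix $\alpha=\min(s,1)/2$. We quote one elliptic estimate. If $p\in\mathcal F_s$, $r$ is bounded, $Y$ is a $C^\alpha$ vector field, and $\chi\in H^1$ satisfies $\int p\nabla\chi\cdot\nabla\chi'=\int(r\chi'-Y\cdot\nabla\chi')$ for all $\chi'\in H^1$, then
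$$\|\chi\|_{C^{1,\alpha}}\lesssim\|\chi\|_2+\|r\|_\infty+\|Y\|_{C^\alpha}. \tag{2}$$
This is the interior Schauder estimate [4, Theorem 8.24 and §8.11], applied in finitely many charts. For $d=1$ it follows by integrating the equation.

We treat the centering constant of $u$ as one more unknown, which makes the equations linear in the density. A *field* is a triple $V=(v_1,v_2,Y)$ consisting of two functions and a vector field. Norms of fields are taken componentwise. Define a pointwise symmetric product, a space of fields and a distinguished field by
$$[V,V']=v_1v_2'+v_2v_1'-Y\cdot Y',\qquad Z=\{(c,\chi,\nabla\chi):c\in\mathbb R,\ \chi\in H^1\},\qquad g_f=(u_f,\phi_f,\nabla\phi_f).$$
The definitions of $\phi_f$ and $\psi_f$ give
$$P_f[g_f,z]=0\quad(z\in Z),\qquad P_f[g_f,g_f]=F(f),\qquad [g_f,g_f]=\psi_f+F(f). \tag{3}$$

Fix $p\in\mathcal F_s$. For a field $V\in L^2$, define $\Gamma V\in Z$ by
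$$\int[\,p\,\Gamma V+V,\ z\,]=0\qquad(z\in Z). \tag{4}$$
For $\Gamma V=(c,\chi,\nabla\chi)$, this condition says that
$$c=-\int v_1,\qquad P_p\chi=-\int v_2,\qquad \int p\nabla\chi\cdot\nabla\chi'=\int\big((pc+v_1)\chi'-Y\cdot\nabla\chi'\big)\quad(\chi'\in H^1).$$
The last right side vanishes for constant $\chi'$. By the Poincaré inequality and Lax–Milgram, $\Gamma$ is therefore well defined and bounded on $L^2$. By (2) it is bounded on $C^\alpha$. Both bounds are uniform in $p$. It is also symmetric, since $\int[V,\Gamma V']=-P_p[\Gamma V,\Gamma V']$. By (3), $g_p=(u,0,0)+\Gamma(pu,0,0)$. Hence $g_p$ and $\psi_p$ are bounded in $C^\alpha$, uniformly over the class.

Now let $f\in\mathcal F_s$, and write $a=f-p$ and $g=g_p$. The difference $g_f-g$ lies in $Z$, and $p(g_f-g)+ag_f=fg_f-pg$. Also, (3) gives $F(f)=P_f[g,g_f]$ and $F(p)=P_p[g,g_f]$. Thus (3) and (4) yield
$$g_f=g+\Gamma(ag_f),\qquad F(f)-F(p)=\int a\,[g,g_f]. \tag{5}$$
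In particular $\|g_f-g\|_2\lesssim\|a\|_2$. Since $\int a=0$, it follows that
$$\Big|F(f)-F(p)-\int a\psi_p\Big|\lesssim\|a\|_2^2,\qquad \|\psi_f-\psi_p\|_2\lesssim\|a\|_2. \tag{6}$$

Put $Lv=\Gamma(vg)$. Substitute the first identity of (5) three times into the second, and use the symmetry of $\Gamma$ in the cubic term. This gives
$$F(f)=F(p)+\int a\psi_p+T_2(a,a)+T_3(a,a,a)+O(\|a\|_\infty^4), \tag{7}$$
where $T_2(v,w)=\int[vg,\Gamma(wg)]$ and $T_3$ is the symmetrization of $\int v_1[Lv_2,Lv_3]$. The remainder is exactly $\int[ag,\Gamma(a\Gamma(a\Gamma(ag_f)))]$, so its bound needs only the $L^2$ norm of $\Gamma$.

Both forms are symmetric and can be written as $T_k(v,w_2,\dots,w_k)=\int v\,H_k(w_2,\dots,w_k)$, with
$$H_2(w)=[g,Lw],\qquad H_3(w,w')=\tfrac13[Lw,Lw']+\tfrac13\big[g,\Gamma(wLw'+w'Lw)\big].$$
Because $C^\alpha$ is an algebra, $H_2$ and $H_3$ are bounded maps from $C^\alpha$ arguments to $C^\alpha$. For such arguments we may therefore let the first argument of $T_k$ be a finite signed measure. The two bounds on $\Gamma$ give
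$$|T_k(v_1,\dots,v_k)|\lesssim\prod_i\|v_i\|_\infty,\qquad \|H_2(w)\|_2\lesssim\|w\|_\infty,\qquad \|H_3(w,w')\|_2\lesssim\|w\|_{C^\alpha}\|w'\|_{C^\alpha}. \tag{8}$$

## 3 Kernel smoothing and a variance inequality

Take $\kappa\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For small $t>0$ set
$$S_tv(x)=\int v(x+ty)\kappa(y)\,dy=\int K_t(x,y)v(y)\,dy .$$
The second formula also defines $S_t$ on signed measures. The kernel is smooth and satisfies
$$|K_t|+t|\nabla_xK_t|\lesssim t^{-d},\qquad K_t(x,y)=0\ \text{ if }\operatorname{dist}(x,y)>Ct. \tag{9}$$
By Taylor's formula, and because $S_t$ averages translations,
$$\|v-S_tv\|_\infty\lesssim t^s\|v\|_{C^s},\qquad \|S_t\|\lesssim1\ \text{ on }L^2,\ C^0\text{ and }C^\alpha. \tag{10}$$

Let $\xi$ be the empirical measure of $N\asymp n$ observations minus $P_f$. Since $f\le M$ and the adjoint of $S_t$ is bounded on $L^2$, every continuous $w$ satisfies
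$$\mathbb E\Big|\int w\,d\xi\Big|^2+\mathbb E\Big|\int w\,S_t\xi\Big|^2\lesssim\frac{\|w\|_2^2}{n}. \tag{11}$$
The key inequality concerns Hilbert-valued maps. *If $\beta\in\{0,\alpha\}$ and $A$ is a bounded linear map from $C^\beta$ to a Hilbert space, then*
$$\mathbb E\|AS_t\xi\|^2\lesssim\lambda^2\|A\|^2,\qquad \lambda^2=\frac1{n\,t^{d+2\beta}}. \tag{12}$$

To prove it, note that $AS_t\xi$ is a centered sample mean in a Hilbert space. The left side is thus at most $(M/N)\int\|AK_t(\cdot,y)\|^2dy$. Cover the space by closed balls of radius $t$ with $t$-separated centers. Let $y_j$ maximize the integrand on the $j$th ball, and put $K^j=K_t(\cdot,y_j)$. With independent uniform signs $\epsilon_j$, the parallelogram law gives
$$\int\|AK_t(\cdot,y)\|^2dy\lesssim t^d\sum_j\|AK^j\|^2=t^d\,\mathbb E_\epsilon\Big\|A\sum_j\epsilon_jK^j\Big\|^2 .$$
The supports of the $K^j$ have bounded overlap. By (9), every signed sum has supremum $O(t^{-d})$ and gradient $O(t^{-d-1})$, and hence $C^\beta$ norm $O(t^{-d-\beta})$. This proves (12).

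The inequality can be iterated. If $H:C^\beta\times C^\beta\to L^2$ is bounded and bilinear, and $\tilde\xi$ is an independent copy of $\xi$, then
$$\mathbb E\|H(S_t\xi,S_t\tilde\xi)\|_2^2\lesssim\lambda^4\|H\|^2. \tag{13}$$
Indeed, by (12) the map $w\mapsto H(w,S_t\tilde\xi)$ has norm $O(\lambda\|H\|)$ from $C^\beta$ to the Hilbert space of square-integrable $L^2$-valued functions of $\tilde\xi$. Apply (12) to this map.

## 4 Corrections and upper bounds

Set $h=n^{-1/(4s+d)}$, so that $nh^d=h^{-4s}$. Form four disjoint groups of $N=\lfloor n/4\rfloor$ observations, with empirical measures $\mathbb P_0,\dots,\mathbb P_3$. Write $\xi_i=\mathbb P_i-P_f$.

By Arzelà–Ascoli, $\mathcal F_s$ contains a finite $h^s$-net for the supremum norm. Let the pilot $p$ be the first element of this net that is nearest to $S_h\mathbb P_0$. By (10),
$$\|f-p\|_\infty\le h^s+2\|S_h\mathbb P_0-f\|_\infty\lesssim h^s+\|S_h\xi_0\|_\infty .$$
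At each point, (9) and Bernstein's inequality give $|S_h\xi_0|\le h^s$ except with probability $2\exp(-cnh^{d+2s})=2\exp(-ch^{-2s})$. The function $S_h\xi_0$ has Lipschitz constant $O(h^{-d-1})$. A union bound over a grid of mesh $h^{d+1+s}$ therefore gives $\|S_h\xi_0\|_\infty\lesssim h^s$, except with probability smaller than every power of $h$. Since $\|f-p\|_\infty\le M$ always,
$$\delta:=h^s+\|f-p\|_\infty\quad\text{satisfies}\quad\mathbb E\,\delta^8\lesssim h^{8s}. \tag{14}$$

Let $\nu_i=\mathbb P_i-P_p$ for $i=1,2,3$, and build $T_2$ and $T_3$ at $p$. Define
$$\widetilde F=F(p)+\int\psi_p\,d\nu_1+U_2+U_3,\qquad U_k=T_k\big(k\nu_1-(k-1)S\nu_1,\ S\nu_2,\dots,S\nu_k\big), \tag{15}$$
where in $U_k$ we use $S=S_t$ with $t=h^{k/(k-1)}$. Until (16), all expectations are conditional on $\mathbb P_0$.

We first bound the bias. Write $a=f-p$, $b=Sa$ and $a'=ka-(k-1)b$. By independence, $\mathbb EU_k=T_k(a',b,\dots,b)$. Symmetry gives
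$$T_2(a,a)-\mathbb EU_2=T_2(a-b,a-b),\qquad T_3(a,a,a)-\mathbb EU_3=T_3(a-b,a-b,a+2b).$$
Since $\|a\|_{C^s}\le2B$, (10) gives $\|a-b\|_\infty\lesssim t^s$ and $\|b\|_\infty\lesssim\delta$. By (8), the two differences are $O(h^{4s})$ and $O(h^{3s}\delta)$. Both are $O(\delta^4)$, as is the remainder in (7).

For the variance, take $\beta=0$ when $k=2$ and $\beta=\alpha$ when $k=3$. The first argument of $U_k$ is $a'+\xi'$, where $\xi'=k\xi_1-(k-1)S\xi_1$. The others are $b+S\xi_i$. By multilinearity, $U_k-\mathbb EU_k$ is a sum of $2^k-1$ terms, each with at least one random argument. In a term without $\xi'$, use symmetry to move some $S\xi_i$ to the first position.

Each term is now the integral of $H_k(w_2,\dots,w_k)$ against an independent $\xi'$ or $S\xi_i$. By (11), its second moment is at most $Cn^{-1}\mathbb E\|H_k(w_2,\dots,w_k)\|_2^2$. Each $w_i$ is either a smoothed noise or one of $a'$ and $b$, which have $C^\beta$ norm $O(\|a\|_{C^\beta})$. Thus (8), (12) and (13) give
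$$(\operatorname{Var}U_k)^{1/2}\lesssim n^{-1/2}\big(\|a\|_{C^\beta}^{k-1}+\lambda^{k-1}\big).$$
We have $\|a\|_\infty\le\delta$. Also $\|a\|_{C^\alpha}^2\lesssim\delta$, because $|a(x)-a(y)|^2\lesssim\|a\|_\infty\operatorname{dist}(x,y)^{2\alpha}$. Finally,
$$n^{-1/2}\lambda^{k-1}=\begin{cases}(nh^d)^{-1}=h^{4s},&k=2,\\ (nh^d)^{-3/2}h^{-3\alpha}=h^{6s-3\alpha}\le h^{4s},&k=3.\end{cases}$$
Both corrections therefore have standard deviation $O(n^{-1/2}\delta+h^{4s})$.

Since $P_f\psi_f=0$, the linear term of (15) equals
$$\int a\psi_p+\mathbb P_1\psi_f+\int(\psi_p-\psi_f)\,d\xi_1 .$$
By (6) and (11), its last summand has root mean square $O(n^{-1/2}\delta)$. Comparing (15) with (7), we obtain
$$\big(\mathbb E|\widetilde F-F(f)-\mathbb P_1\psi_f|^2\big)^{1/2}\lesssim\delta^4+n^{-1/2}\delta. \tag{16}$$
By (14), the unconditional bound is $O(h^{4s}+n^{-1/2}h^s)$. Let $\widehat F$ be the average of $\widetilde F$ over the four cyclic permutations of the groups. At most three observations are unused, and including them changes the sample mean of $\psi_f$ by $O(1/n)$. This proves (1). Since $\psi_f$ is uniformly bounded, both upper bounds in Theorem 1 follow.

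It remains to prove the assertions about $\psi_f$. By (6) and (14), $P_p\psi_p^2$ is a uniformly consistent estimator of $P_f\psi_f^2$. As $u$ is nonconstant, $F(f)>0$. The continuous function $\phi_f$ has $P_f$-mean zero, so it vanishes somewhere. At such a point the continuous function $\psi_f$ is at most $-F(f)$. Hence $P_f\psi_f^2>0$.

The $L^2$ and Hellinger distances are comparable on $\mathcal F_s$. So by (6), $F$ has derivative $P_f(\psi_f\ell)$ along every path in $\mathcal F_s$ that is differentiable in quadratic mean at $f$ with score $\ell$. If $f$ is interior, the paths $f+\tau w$ with $w$ smooth and of mean zero stay in the class for small $|\tau|$. Their scores $w/f$ are dense in $L_0^2(f)$. Thus $\psi_f$ is the canonical gradient.

## 5 Lower bounds and the critical case

Subtracting a constant from $u$ does not change $F$, so assume $\int u=0$. The potential $\phi$ of the uniform density solves $-\Delta\phi=u$, so it is smooth and nonconstant. Near a point where $\nabla\phi\ne0$, choose flow-box coordinates in which $\nabla\phi=\partial_1$. Write the volume element as $J\,dx$. In a fixed closed coordinate cube, place $\asymp t^{-d}$ disjoint cells $x_j+(0,t)^d$.

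Let $\zeta=\partial_1^{\lceil s\rceil}\zeta_0$, where $\zeta_0\in C_c^\infty((0,1)^d)$ is nonzero. For signs $\epsilon_j$, put
$$v=\rho\,t^{s+1}\sum_j\epsilon_j\,\zeta\Big(\frac{x-x_j}{t}\Big),\qquad a=J^{-1}\partial_1v=\sum_j\epsilon_ja_j,\qquad f=f_\epsilon=1+a,$$
where $a_j$ is supported in the $j$th cell. Each $a_j$ has integral zero. Derivatives of $a$ of order $r$ are $O(\rho t^{s-r})$, so $\|a\|_{C^s}\lesssim\rho$ by interpolation. Fix $\rho>0$ small enough that every $f_\epsilon$ belongs to $\mathcal F_s$.

For each fixed $w$ that is smooth on the cube, $\lceil s\rceil+1$ integrations by parts give $\int aw=O(t^{2s+1})$, uniformly in the signs. This applies in particular to $P_fu=\int au$. Apply Dirichlet's principle $F(f)\ge P_f(2u_f\chi-|\nabla\chi|^2)$ to $\chi=\phi-\tau v$, with $0<\tau\le1$:
$$F(f)\ge\int(1+a)\Big(2u\phi-|\nabla\phi|^2+2\tau(\partial_1v-uv)-\tau^2|\nabla v|^2\Big)-O(t^{2s+1}).$$
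The part without $\tau$ is $F(1)+O(t^{2s+1})$. The equation for $\phi$ gives $\int(\partial_1v-uv)=0$, and $\int auv=O(t^{2s+1})$ by size alone. By scaling,
$$\int a\,\partial_1v=\int(\partial_1v)^2dx\ge ct^{2s},\qquad P_f|\nabla v|^2\le Ct^{2s}.$$
A small fixed $\tau$ therefore gives, for small $t$ and all signs,
$$F(f_\epsilon)-F(1)\gtrsim t^{2s}. \tag{17}$$

Let $\mathsf Q$ be the average over the signs of the sampling laws under $f_\epsilon$, and let $\mathsf P$ be the sampling law under the uniform density. The $a_j$ are orthogonal and $\|a_j\|_2^2\lesssim t^{2s+d}$. The usual second-moment calculation gives
$$\mathbb E_{\mathsf P}\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2=\mathbb E_{\epsilon,\epsilon'}\Big(\int f_\epsilon f_{\epsilon'}\Big)^n\le\mathbb E_{\epsilon,\epsilon'}\exp\Big(n\sum_j\epsilon_j\epsilon_j'\|a_j\|_2^2\Big)\le\exp(Cn^2t^{4s+d}).$$
Take $t=\eta h^2$ with $0<\eta\le1$ fixed. For large $n$,
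$$\|\mathsf Q-\mathsf P\|_{\rm TV}\le C\eta^{2s+d/2},\qquad \min_\epsilon F(f_\epsilon)-F(1)\ge c\,\eta^{2s}h^{4s}, \tag{18}$$
where $c$ and $C$ do not depend on $\eta$. For small $\eta$, Le Cam's testing bound yields $\mathcal R_n(s)\gtrsim h^{4s}=n^{-4s/(4s+d)}$.

For the parametric bound, choose a smooth mean-zero $w$ with $\int w\psi_1\ne0$. This is possible because $\psi_1$ is nonzero and has mean zero. By (6), the values of $F$ at $1$ and $1+\eta w/\sqrt n$ differ by an amount of order $\eta/\sqrt n$. The chi-square divergence between the two sampling laws is at most $\exp(\eta^2\|w\|_2^2)-1$. Hence $\mathcal R_n(s)\gtrsim n^{-1/2}$, which completes the proof of Theorem 1.

For Theorem 2, let $s=d/4$, so that $h^{4s}=n^{-1/2}$. Suppose that the Gaussian approximation holds with $\sigma_n\le\bar\sigma$. All the $f_\epsilon$ lie in $\mathcal U$ for large $n$. The event $\{\widehat F\le F(1)\}$ has $\mathsf P$-probability $1/2+o(1)$. By (18), under each $f_\epsilon$ this event forces the standardized error to be at most $-c\eta^{d/2}/\bar\sigma$. With $\Phi$ the standard Gaussian distribution function, the total variation bound gives
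$$\tfrac12-\Phi(-c\eta^{d/2}/\bar\sigma)\le C\eta^d .$$
The left side has order $\eta^{d/2}$ as $\eta\to0$, which is a contradiction.

## 6 Compact manifolds with reflecting boundary

**Theorem 3.** *Replace $\mathbb T^d$ by a smooth compact connected Riemannian $d$-manifold whose boundary is smooth or empty. Normalize the volume to one, and take Hölder norms up to the boundary in a fixed finite smooth atlas, with $B>\|1\|_{C^s}$. Define $\phi_f$ by the same weak equation, which now encodes the Neumann condition. Then Theorems 1 and 2 remain true.*

Connectedness, the Poincaré inequality and the bound $\asymp t^d$ for the volume of small balls are all available. Section 5 takes place in an interior chart and already allows a Jacobian. Only the Schauder estimate (2) and the kernel properties (9) and (10) need to be checked.

In a chart with volume element $J\,dx$, the equation preceding (2) has data $Jr$ and $JY$. Its coefficient matrix is $pJ$ times the inverse metric, so it is symmetric, uniformly elliptic and bounded in $C^\alpha$. In boundary charts we use the classical conormal Schauder estimate. For a weak solution of such an equation on a half-ball, with test functions unconstrained on the flat face, it gives (2) with the left side taken on a smaller half-ball. A precise reference is [11, Theorem 2.1] with weight exponent zero. Together with the interior estimate, a finite cover gives (2) on the manifold.

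For the kernel, take charts with values in $\{x_d\ge0\}$ and a smooth partition of unity $\theta_i$ subordinate to them. Choose $\kappa$ as in Section 3, but supported in $\{y_d>0\}$. A suitable polynomial times a nonnegative bump has the required moments. Define
$$S_tv(x)=\sum_i\theta_i(x)\int v(x+ty)\kappa(y)\,dy,$$
where the $i$th term is computed in the $i$th chart. For small $t$, the segment from $x$ to $x+ty$ stays in that chart, even when $x$ is a boundary point. Each term averages translations, so (10) follows as before. The kernel with respect to volume is
$$K_t(x,y)=\sum_i\theta_i(x)\,t^{-d}\kappa\big((y-x)/t\big)/J_i(y),$$
which is smooth and satisfies (9). This proves Theorem 3.
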